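# A Sharp Hardness Threshold for Lossy Compression of Tsetlin Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a trained Tsetlin Machine can be compressed in polynomial time. Szeider showed that it is NP-hard to find a smallest set of clauses that discriminates all training samples the machine classifies differently (the MDCS problem). We show that hardness persists when almost all accuracy is given up and logarithmically more clauses are allowed, and we find the exact point where it ends. Suppose that $k$ clauses discriminate $n$ samples perfectly. For every $\delta>0$, it is NP-hard to find $(\frac12-\delta)k\log_2 n$ clauses from which some decoder recovers even a $\frac12+\delta$ fraction of the machine's predictions. In contrast, a greedy algorithm finds $(\frac12+o(1))k\log_2 n$ clauses that recover a $1-o(1)$ fraction. The optimal ratio is therefore $(\frac12+o(1))\log_2 n$ at every fixed accuracy strictly between 50% and 100%. For error $n^{-\beta}$, we give upper and lower bounds whose first two terms agree as $\beta\to0$.

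## 1. Introduction

A Tsetlin Machine (TM) classifies Boolean inputs by a vote among conjunctive clauses (Granmo, 2018). Machines with few clauses are easier to inspect and cheaper to run. Szeider (2026) proposed to obtain small models by training a large TM, keeping a subset of its clauses, and storing a dictionary that maps their outputs to the original predictions. The dictionary is exact on the training samples if the retained clauses distinguish every two samples with different predictions. Finding a smallest such subset is the *Minimum Discriminating Clause Set* (MDCS) problem. Szeider proved that it is NP-hard.

**The lossy-compression problem.** That theorem concerns solutions that are both optimal and exact. A practitioner may need neither, and Szeider's partition-and-merge method guarantees neither. The known hard instances say little about this situation. In the original reduction, one class consists of a single sample, so the *empty* clause set already reproduces all predictions but one. Does compression become easy once we accept some extra clauses and some errors?

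**Our results.** Let $n$ be the number of samples and $k$ the MDCS optimum. We write $\log$ for the binary logarithm. We show that the answer changes abruptly at $\frac12k\log n$ clauses.

- With $(\frac12-\delta)k\log n$ clauses, it is NP-hard to do noticeably better than guessing (Theorem 3.7). This holds for every decoder, for single-literal clauses, and for machines with at most $n^{\delta}$ clauses.
- With $(\frac12+o(1))k\log n$ clauses, error $o(1)$ is achievable in polynomial time (Theorem 4.2).

The same threshold holds for all small errors $n^{-o(1)}$. At error $n^{-\beta}$, the optimal ratio rises to $(\mu+\sqrt{\mu\beta}+O(\beta))\ln n$, where $\mu=1/(2\ln2)$ (Corollary 5.3). All reductions are deterministic, and the only complexity assumption is $\mathrm P\ne\mathrm{NP}$.

**Our approach.** We split the class of a sample into two random bits whose parity reveals it. The samples come in blocks, and in each block a good solution reads one matching pair of bits. A solution that finds no matching pair sees nearly uniform bits until it has read about $\log n$ of them, at which point it can memorize the block. This gives the ratio $\frac12\log n$.

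The main obstacle is that a solution could concentrate its clauses on some blocks and memorize those, which would yield a constant advantage. We prevent this by bundling Label Cover vertices along expander walks, so that no small solution can overload more than a small fraction of the blocks.

The matching algorithm is greedy. It uses a fractional power of the number of unseparated pairs in each dictionary entry as its potential.

## 2. Background

### 2.1. Tsetlin Machines

A *clause* $c$ is a conjunction of literals, with value $c(\mathbf x)\in\{0,1\}$ on input $\mathbf x$. A TM $T=(\mathcal C^+,\mathcal C^-)$ consists of two disjoint clause sets. It predicts $T(\mathbf x)=+1$ if
$$\sum_{c\in\mathcal C^+}c(\mathbf x)\ \ge\ \sum_{c\in\mathcal C^-}c(\mathbf x),$$
and $T(\mathbf x)=-1$ otherwise.

An MDCS instance is a TM with $m$ clauses and a set $\mathcal X$ of $n$ inputs, the *samples*. The *pattern* of $\mathbf x$ under $\mathcal K\subseteq\mathcal C^+\cup\mathcal C^-$ is $(c(\mathbf x))_{c\in\mathcal K}$. The set $\mathcal K$ is *feasible* if samples with different predictions have different patterns. The set of all clauses is feasible. We write $\mathrm{opt}$ for the least size of a feasible set.

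### 2.2. Label Cover and Pseudorandomness

A *Label Cover* instance consists of a bipartite multigraph $(U,W,E)$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $A:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(A(u))=A(w)$. The *value* is the largest fraction of edges satisfied by one labeling. We use three published results.

**Theorem 2.1** (Moshkovitz & Raz, 2010; Dinur & Steurer, 2014). *A 3-CNF formula of sufficiently large size $N$ can be transformed in polynomial time into a biregular Label Cover instance with $|U|\ge N$ and $\log|\Sigma|\le(\log N)^{1/4}$. Its value is $1$ if the formula is satisfiable, and at most $(\log N)^{-4}$ otherwise.*

These parameters are obtained as follows. Moshkovitz and Raz give biregular instances with soundness $\sigma$ and $\log|\Sigma|\le\sigma^{-c_0}$, for an absolute constant $c_0$ (see also Moshkovitz, 2015). Take $\sigma=(\log N)^{-1/(8c_0)}$. By Corollary 1.3 of Dinur and Steurer, $r$ parallel repetitions reduce the soundness to $(4\sigma)^{r/4}$, so a large constant $r$ suffices. Taking disjoint copies ensures $|U|\ge N$.

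**Lemma 2.2** (Expander walks; Gillman, 1998; Healy, 2008). *There is a constant $c_1>0$ with the following property. Given a finite set $U$ and $R\ge1$, one can construct in time $(2^R|U|)^{O(1)}$ a list $Z$ of tuples in $U^R$ such that, for uniform $z\in Z$, every $z_i$ is uniform on $U$, and*
$$\Pr_z\Big[\tfrac1R\textstyle\sum_{i}\varphi(z_i)>\mathbb E\varphi+\xi\Big]\le2e^{-c_1\xi^2R}$$
*for all $\varphi:U\to[0,1]$ and $\xi>0$.*

**Lemma 2.3** (Alon et al., 1992). *Given $\Sigma$, an integer $t\ge1$ and $0<\eta<1$, one can construct a list $\Omega$ of vectors in $\{0,1\}^\Sigma$, in time polynomial in its size, such that $2^t\le|\Omega|\le4\cdot2^t|\Sigma|^2/\eta^2$. Any $t$ or fewer coordinates of a uniform member of $\Omega$ are within total variation distance $\eta$ of uniform.*

This is their small-bias space with bias $\eta2^{-t/2}$.

In the reductions, $N$ is sufficiently large in terms of all fixed parameters. Fixed real parameters enter only through inequalities with slack, so they may be replaced by nearby rationals.

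### 2.3. Related Work

**Exact discrimination.** Viewing clauses as features makes MDCS a case of the minimum feature set problem, which is NP-complete (Davies & Russell, 1994) and W[2]-complete (Cotta & Moscato, 2003). Greedily covering the discriminating pairs (Almuallim & Dietterich, 1994) gives ratio $2\ln n$. Reductions from Set Cover exclude ratio $(1-\delta)\ln n$ (Feige, 1998; Dinur & Steurer, 2014). Dev et al. (2022) state both bounds for the related Red-Blue Separation problem on graphs. Their inapproximability instances, like Szeider's, have a class of size one.

**Approximate discrimination.** Finding a smallest feature set that meets an entropy or accuracy target is NP-hard (Ślęzak, 2002; Palamidessi & Romanelli, 2020). Moshkov et al. (2008) study feature sets that separate a given fraction of the pairs. Our lower bound holds under a stronger promise: a small *perfect* solution exists, while the algorithm may be almost as inaccurate as guessing.

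**Hardness of weak learning.** The closest earlier work we know is by Hirahara (2022), who uses secret sharing to prove that weakly learning short programs is NP-hard under randomized reductions. For explicitly listed examples, the size gap there is a small power of $\log n$. Koch et al. (2023) combine Set Cover with parity gadgets to obtain lower bounds for learning decision trees. We take the idea of sharing the class among features from this line of work. We are not aware of an earlier tight ratio for lossy feature selection from a given sample.

**Techniques.** Our reduction follows the Set Cover framework of Lund & Yannakakis (1994) and Feige (1998). Bundling vertices with a sampler resembles fortification (Moshkovitz, 2014). Our potential interpolates between pair counting and the square-root splitting criterion of Kearns & Mansour (1999). Berman et al. (2005) improved on pair counting for the test set problem with an entropy potential.

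## 3. Problem Formulation and Hardness

### 3.1. Lossy Compression

The samples that share a pattern under $\mathcal K$ form a *cell*. For a cell $Q$, let $n_Q^+$ and $n_Q^-$ count its samples with prediction $+1$ and $-1$.

**Definition 3.1** (Error and ratio). The *error* of $\mathcal K$ is
$$\mathrm{err}(\mathcal K)=\frac1n\sum_Q\min(n_Q^+,n_Q^-).$$
An algorithm has *ratio $\rho$ at error $\varepsilon$* if it always returns a set $\mathcal K$ with $\mathrm{err}(\mathcal K)\le\varepsilon$ and $|\mathcal K|\le\rho\cdot\mathrm{opt}$.

A *decoder* is an arbitrary function from patterns to classes.

**Proposition 3.2.** *The least fraction of samples on which a decoder for $\mathcal K$ disagrees with $T$ is $\mathrm{err}(\mathcal K)$. In particular, $\mathcal K$ is feasible if and only if $\mathrm{err}(\mathcal K)=0$.*

*Proof.* A decoder chooses one class for each cell, and the majority class is the best choice. It makes no mistake exactly when no cell contains both classes. $\square$

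*Remark* 3.3. Every clause set, including the empty one, has error at most $\frac12$.

### 3.2. From Tables to Tsetlin Machines

In MDCS, the classes must arise from a vote of the available clauses. The next lemma removes this restriction at a small cost.

A *table* consists of $n$ points, a class $y\in\{0,1\}$ for each point, and an indexed family $F$ of Boolean functions on the points, called *features*. For $F'\subseteq F$, we define $\mathrm{err}(F')$ as for clauses.

**Lemma 3.4.** *Given a table and an integer $2\le M\le n$, one can construct in polynomial time an MDCS instance with $n$ samples and $2|F|+2M\lceil\log n\rceil$ single-literal clauses such that:*

1. *if $\mathrm{err}(F')=0$, then $\mathrm{opt}\le|F'|$;*
2. *for every clause set $\mathcal K$, there is $F'\subseteq F$ with $|F'|\le|\mathcal K|$ and $\mathrm{err}(\mathcal K)\ge\mathrm{err}(F')-2|\mathcal K|/M$.*

*Proof.* Let $r=\lceil\log n\rceil$ and number the points $0,\dots,n-1$. A point with base-$M$ digits $d_0,\dots,d_{r-1}$, least significant first, receives the code
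$$(d_0,\ d_0+d_1,\ \dots,\ d_0+d_{r-1})\bmod M.$$
The codes are distinct. Among points with the same $d_1,\dots,d_{r-1}$, each code position takes each value at most once. Hence at most $\lceil n/M\rceil\le2n/M$ points have a given value in a given position.

For each position, value and class, introduce a *tag*: the function that is 1 exactly on the points of that class with that value in that position. Create one variable per tag and two variables per feature. Each point becomes the sample that assigns to every variable the value of its function. The tags make the samples distinct.

Each variable forms one clause. For every feature, put one of its two clauses in $\mathcal C^+$ and the other in $\mathcal C^-$. Put the tags of class 1 in $\mathcal C^+$ and those of class 0 in $\mathcal C^-$. The feature votes cancel, so the total vote is $r$ on class 1 and $-r$ on class 0. Thus $T$ computes the class, and (1) follows.

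For (2), let $F'$ consist of the features with a clause in $\mathcal K$. Take an optimal decoder for $\mathcal K$ and fix its tag inputs to 0. The result is a decoder for $F'$. Its output changes only on points where a tag in $\mathcal K$ fires, and there are at most $2|\mathcal K|n/M$ such points. $\square$

### 3.3. Spreading a Solution Evenly

Take the instance of Theorem 2.1 and apply Lemma 2.2 with $R=\lceil\sqrt{\log N}\rceil$. Put $k=|Z|$, so that $N\le k\le N^{O(1)}$.

A *selector* is a pair $(z,a)\in Z\times\Sigma^R$. Selectors will become features. There are polynomially many of them, because $|\Sigma|^R=N^{o(1)}$.

A *link at* $w\in W$ is a triple $(z,i,e)$, where $z\in Z$, $i\in[R]$, and $e$ is an edge from $z_i$ to $w$. By biregularity and the uniformity of $z_i$, every $w$ has the same number $\Delta$ of links. A uniform link is obtained by choosing $z$, then $i$, then an edge at $z_i$, each uniformly.

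The selector $(z,a)$ *offers* the label $\pi_e(a_i)$ through the link $(z,i,e)$. For a set $S$ of selectors, let $q_w(b)$ be the fraction of links at $w$ through which some member of $S$ offers $b$.

**Lemma 3.5.** *Fix $\eta,C>0$ and put $\ell=C\log N$. If the formula is unsatisfiable and $|S|\le\ell k$, then all but an $\eta$ fraction of the vertices $w\in W$ satisfy*
$$\sum_bq_w(b)\le(1+\eta)\ell\qquad\text{and}\qquad\max_bq_w(b)\le(\log N)^{-5/4}.\tag{1}$$

*Proof.* Let $s(z)$ count the members of $S$ with first component $z$, so $\mathbb E_z s(z)\le\ell$. At most $s'(z)=\min(s(z),|\Sigma|)$ labels are offered through a link $(z,i,e)$. Thus $\sum_bq_w(b)$ is at most the average of $s'(z)$ over the links at $w$.

Let $W'$ be the set of vertices that violate the first inequality, and let $\nu=|W'|/|W|$. Let $\varphi(u)$ be the fraction of edges at $u$ that end in $W'$, so $\mathbb E\varphi=\nu$. Averaging over all links and applying Lemma 2.2 with $\xi=\eta^2/4$ gives
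$$\nu(1+\eta)\ell\ \le\ \mathbb E_z\Big[s'(z)\cdot\tfrac1R\textstyle\sum_i\varphi(z_i)\Big]\ \le\ \ell(\nu+\xi)+2|\Sigma|e^{-c_1\xi^2R}.$$
The last term is $o(1)$, since $\log|\Sigma|=o(R)$. Hence $\nu\le\eta/4+o(1)$.

For the second inequality, let $b_w$ maximize $q_w$. Put $\bar q=\mathbb E_w q_w(b_w)$ and $\Lambda=(\log N)^{5/2}$. Label each $w$ by $b_w$. For each $u\in U$, choose a uniform pair $(z,i)$ with $z_i=u$, then a uniform selector $(z,a)\in S$ with this first component, and label $u$ by $a_i$. If there is no such selector, label $u$ arbitrarily.

A uniform edge, together with the pair chosen at its left end, is a uniform link. The label $b_w$ is offered through this link with probability $\bar q$, and $s(z)>\Lambda$ holds with probability at most $\ell/\Lambda$. If the first event occurs and the second does not, the edge is satisfied with conditional probability at least $1/\Lambda$. Therefore
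$$(\bar q-\ell/\Lambda)/\Lambda\le(\log N)^{-4},$$
so $\bar q=O((\log N)^{-3/2})$. By Markov's inequality, only an $o(1)$ fraction of the vertices violate the second inequality. $\square$

We now turn these averages into statements about individual blocks. For fixed $d\ge2$, call the pairs $(b,j)\in\Sigma\times[d]$ *slots*. A *block* specifies which selectors *hold* which slots, and gives every label a *type* in $\{1,2,3\}$. A set of selectors holds a slot if one of its members does. Types are needed only in Section 5.

**Lemma 3.6.** *Fix $d\ge2$, $\eta>0$ and a probability vector $(\lambda_1,\lambda_2,\lambda_3)$. One can construct in polynomial time a list $\mathcal B$ of blocks with $Nk\le|\mathcal B|\le N^{c_2}$, where $c_2$ is an absolute constant, such that the following hold.*

1. *If the formula is satisfiable, there are $k$ selectors with the following property. In every block there is a label $b$ such that each slot of $b$ is held by exactly one of them, and they hold no other slot.*
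2. *Suppose the formula is unsatisfiable. Fix $C>0$, put $\ell=C\log N$, and let $|S|\le\ell k$. Then all but an $\eta$ fraction of the blocks are **good** for $S$, meaning that:*
   - *$S$ holds at most one slot of each label;*
   - *for every type $i$ and every $j\in[d]$, there are at most $(\lambda_i+\eta)\ell$ labels $b$ of type $i$ for which $S$ holds $(b,j)$.*

*Proof.* Choose a prime $p$ with $N\Delta\le p\le2N\Delta$. Identify the slots and the labels with distinct elements of $\mathbb F_p=\{0,\dots,p-1\}$. Partition $\mathbb F_p$ into sets $I_1,I_2,I_3$ with $|I_i|\le\lceil\lambda_ip\rceil$. Number the links at each $w$ from $0$ to $\Delta-1$.

There is one block for each $w\in W$ and each polynomial $g$ over $\mathbb F_p$ of degree at most 3. In this block, label $b$ has type $i$ if $g(b)\in I_i$. The slot $(b,j)$ is assigned the link at $w$ with number $g((b,j))\bmod\Delta$, and it is held by the selectors that offer $b$ through that link. The number of blocks is $|W|p^4$. This is polynomial in $N$ and at least $N|W|\Delta\ge Nk$.

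For (1), let $A$ satisfy all edges, and take the selector $(z,(A(z_1),\dots,A(z_R)))$ for each $z\in Z$. Through any link at $w$, exactly one of these selectors makes an offer, and it offers $A(w)$. So $b=A(w)$ has the required property.

For (2), apply Lemma 3.5 with $\eta/4$ and fix a vertex $w$ that satisfies its conclusion. The values of a uniform $g$ are uniform and 4-wise independent. A slot receives any given link with probability at most $(1+1/N)/\Delta$. Hence $S$ holds $(b,j)$ with probability at most $(1+1/N)q_w(b)$. The probability that it holds two slots of some label is at most
$$4d^2\sum_bq_w(b)^2=O\big((\log N)^{-1/4}\big).$$

Now fix $i$ and $j$. The events "$b$ has type $i$ and $S$ holds $(b,j)$" are pairwise independent over $b$. The expected number that occur is at most
$$(\lambda_i+1/p)(1+1/N)(1+\eta/4)\ell\le(\lambda_i+\eta/2)\ell.$$
The variance is at most the expectation. By Chebyshev's inequality, the number exceeds $(\lambda_i+\eta)\ell$ with probability $O(1/\ell)$. There are $3d$ pairs $(i,j)$, so at most an $\eta/4+o(1)$ fraction of all blocks fail to be good. $\square$

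### 3.4. Hardness of Beating a Random Guess

**Theorem 3.7.** *For every $0<\delta<\frac12$, given an MDCS instance and an integer $k$, it is NP-hard to distinguish between the following cases:*

- *$\mathrm{opt}\le k$;*
- *every $\mathcal K$ with $|\mathcal K|\le(\frac12-\delta)k\log n$ has $\mathrm{err}(\mathcal K)>\frac12-\delta$.*

*This holds even if all clauses are single literals and $m\le n^\delta$.*

*Proof.* Put $\eta=\delta/2$. Apply Lemma 3.6 with $d=2$ and any probability vector, and ignore the types. Let $\ell=C\log N$, for a constant $C$ chosen below. Put $t=\lceil2(1+3\eta)\ell\rceil$ and take $\Omega$ from Lemma 2.3.

*Construction.* The points are the triples $(B,x,y)\in\mathcal B\times\Omega\times\{0,1\}$, and the class of a point is $y$. At this point, the two slots of label $b$ have the values
$$x_b\qquad\text{and}\qquad x_b\oplus y.$$
Each selector defines a feature: the parity of the values of the slots it holds in $B$. Apply Lemma 3.4 with $M=Nk\le n$.

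*Size.* We have $n=2|\mathcal B||\Omega|$, so
$$t\le\log n\le t+(c_2+1)\log N.$$
The number of clauses is at most $N^{c_3}$ for an absolute constant $c_3$, while $n\ge N^{2C}$. Choose $C$ so large that $m\le n^\delta$ and $\log n\le2(1+4\eta)\ell$. Then
$$(\tfrac12-\delta)\log n\le(1-2\delta)(1+2\delta)\ell\le\ell.\tag{2}$$
Since $C$ is fixed, the construction takes polynomial time.

*Completeness.* Suppose the formula is satisfiable, and take the $k$ selectors of Lemma 3.6(1). At every point, the parity of their features equals $x_b\oplus(x_b\oplus y)=y$ for some $b$. These features determine the class, so $\mathrm{opt}\le k$.

*Soundness.* Suppose the formula is unsatisfiable. Let $S$ be a set of at most $\ell k$ selectors, and fix a decoder for their features.

In a good block, $S$ holds at most $2(1+3\eta)\ell\le t$ slots, and these have distinct labels. For either value of $y$, the vector of their values is a fixed translate of the corresponding coordinates of $x$. It is therefore within distance $\eta$ of uniform. Its distributions for $y=0$ and $y=1$ are thus within distance $2\eta$ of each other.

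Inside the block, the decoder's output is a function of this vector. Its error probabilities on the two classes therefore sum to at least $1-2\eta$. In other words, it errs on at least $(1-2\eta)|\Omega|$ of the block's $2|\Omega|$ points. Summing over the good blocks, the features of $S$ have error at least $(1-\eta)(1-2\eta)/2$.

By Lemma 3.4(2), every $\mathcal K$ with $|\mathcal K|\le\ell k$ satisfies
$$\mathrm{err}(\mathcal K)\ \ge\ \frac12-\frac{3\eta}2-\frac{2\ell}N\ >\ \frac12-\delta.$$
By (2), this covers all sets in the statement. $\square$

In the second case no set of $k$ clauses is feasible, so Theorem 3.7 contains the NP-hardness of MDCS.

## 4. Greedy Compression Algorithm

### 4.1. The Potential

For $0<\theta\le1$, put $\alpha=(1+\theta)/2$ and $\gamma=2(1-2^{-\theta})$. Define
$$\Phi(\mathcal K)=\sum_Q\big(n_Q^+n_Q^-\big)^\alpha,$$
where the sum runs over the cells of $\mathcal K$. For $\theta=1$, this counts the unseparated discriminating pairs. The best ratio will come from small $\theta$.

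---

**Algorithm 1** Lossy greedy compression.

**Require:** TM $T$; samples $\mathcal X$; error bound $\varepsilon$; parameter $\theta$
**Ensure:** Clause set $\mathcal K$ with $\mathrm{err}(\mathcal K)\le\varepsilon$, and a dictionary

1. Set $\mathcal K\leftarrow\emptyset$.
2. While $\mathrm{err}(\mathcal K)>\varepsilon$, add a clause $c\notin\mathcal K$ that minimizes $\Phi(\mathcal K\cup\{c\})$, computed to additive accuracy $1/(4m)$.
3. Return $\mathcal K$ and the majority prediction of each cell.

---

The next inequality shows that separating pairs always lowers the potential.

**Lemma 4.1.** *For all $p,q\in[0,1]$,*
$$(pq)^\alpha+\big((1-p)(1-q)\big)^\alpha\ \le\ 1-\gamma\,\big(p(1-q)+q(1-p)\big).$$

*Proof.* Put $a=\sqrt{pq}$ and $b=\sqrt{(1-p)(1-q)}$. Then $a+b\le1$ by Cauchy–Schwarz, and $p(1-q)+q(1-p)=1-a^2-b^2$. With $f(x)=x^{1+\theta}-\gamma x^2$, the claim reads $f(a)+f(b)\le1-\gamma$.

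We have $4\cdot2^{-\theta}\ge2(1+(1-\theta)\ln2)\ge3-\theta$, so $2\gamma\le1+\theta$. Hence $f'(x)\ge(1+\theta-2\gamma)x\ge0$ on $[0,1]$, and we may assume $a+b=1$. This case is a known bound on the binary Tsallis entropy, and we include its proof.

Write $a=(1+v)/2$ and $b=(1-v)/2$. For $|v|<1$,
$$a^{1+\theta}+b^{1+\theta}=2^{-\theta}\sum_{j\ge0}\binom{1+\theta}{2j}v^{2j}.$$
All coefficients are nonnegative, because $1<1+\theta\le2$. The left side is therefore a convex function of $v^2$, on all of $[0,1]$ by continuity. It equals $2^{-\theta}$ at $v^2=0$ and $1$ at $v^2=1$. So it is at most
$$1-(1-2^{-\theta})(1-v^2)=1-\gamma(1-a^2-b^2).\qquad\square$$

### 4.2. The Guarantee

**Theorem 4.2.** *For $1/n\le\varepsilon<1$, Algorithm 1 runs in polynomial time and returns a set $\mathcal K$ with $\mathrm{err}(\mathcal K)\le\varepsilon$ and*
$$|\mathcal K|\le\left\lceil\mathrm{opt}\cdot\frac{\theta\ln n+\ln(1/\varepsilon)}{2(1-2^{-\theta})}\right\rceil.\tag{3}$$
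*For $\theta=\sqrt{\ln(1/\varepsilon)/\ln n}$, its ratio is at most*
$$\tfrac12\log n+2\sqrt{\ln n\cdot\ln(1/\varepsilon)}+1.$$

*Proof.* The algorithm stops after at most $m$ steps, since the set of all clauses has error zero. If $\mathrm{opt}=0$, it stops immediately. Otherwise let $\mathcal K^*$ be feasible with $k=\mathrm{opt}$ clauses.

Consider a cell $Q$ of the current set $\mathcal K$ that contains both classes. Suppose a clause $c$ fires on a fraction $p_c$ of its positive samples and a fraction $q_c$ of its negative samples. Then $c$ separates a fraction $p_c(1-q_c)+q_c(1-p_c)$ of the discriminating pairs in $Q$. By feasibility, these fractions sum to at least 1 over $c\in\mathcal K^*$.

Adding $c$ multiplies the contribution of $Q$ to $\Phi$ by $(p_cq_c)^\alpha+((1-p_c)(1-q_c))^\alpha$. Applying Lemma 4.1 and summing over the cells gives
$$\sum_{c\in\mathcal K^*}\big(\Phi(\mathcal K)-\Phi(\mathcal K\cup\{c\})\big)\ge\gamma\,\Phi(\mathcal K).$$
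Allowing for rounding, each step thus leads to a potential of at most $(1-\gamma/k)\Phi(\mathcal K)+1/(2m)$. Initially $\Phi\le(n/2)^{1+\theta}$. After $j\le m$ steps,
$$\Phi(\mathcal K)\le\tfrac12n^{1+\theta}e^{-\gamma j/k}+\tfrac12.$$
If $j$ reaches the bound in (3), this is at most $\varepsilon n$. Since $\min(a,b)\le(ab)^\alpha$ for nonnegative integers, $n\cdot\mathrm{err}(\mathcal K)\le\Phi(\mathcal K)$, and the algorithm stops. This proves (3).

Recall that $\mu=1/(2\ln2)$. The inequality $1/(1-e^{-x})\le1+1/x$ gives $1/\gamma\le\mu/\theta+1/2$. For the stated $\theta$ we have $\ln(1/\varepsilon)=\theta^2\ln n$, so the fraction in (3) is at most
$$(\theta+\theta^2)(\mu/\theta+\tfrac12)\ln n\ \le\ \mu\ln n+(\mu+1)\,\theta\ln n.$$
Finally, $\mu\ln n=\frac12\log n$ and $\mu+1<2$. $\square$

**Corollary 4.3.** *Fix $0<\varepsilon<\frac12$. Ratio $(\frac12+o(1))\log n$ at error $\varepsilon$ is achievable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, ratio $(\frac12-\delta)\log n$ is not achievable for any $\delta>0$. Both statements remain true for any smaller error bound of the form $n^{-o(1)}$.*

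*Proof.* The upper bound follows from Theorem 4.2. For the lower bound, we may decrease $\delta$ so that $\varepsilon\le\frac12-\delta$. The size of the algorithm's output then distinguishes the two cases of Theorem 3.7. $\square$

## 5. Polynomially Small Error

At error $n^{-\beta}$, the square-root term in Theorem 4.2 affects the leading constant. We show that this is unavoidable. The idea is to give each label many pairs of slots and to activate only one pair at each point. A solution then reads unusually few bits on a polynomially small fraction of the points.

### 5.1. Avoiding Families

For an integer $D\ge2$ and reals $u\ge v\ge0$ with $u>0$, put
$$I_D(u,v)=\frac D{D-1}(u-v)-v\ln\frac uv,$$
where the last term is 0 if $v=0$. The next construction uses the splitting method of Naor et al. (1995).

**Lemma 5.1.** *Fix $D,u,v$ as above. Let $L=\Theta(\log N)$ and $\log|\Sigma|\le(\log N)^{1/4}$. In time polynomial in $N$, one can construct a family $H\subseteq[D]^\Sigma$ with*
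$$\ln|H|\le(I_D(u,v)+o(1))L$$
*and the following property. Every partial function from $\Sigma$ to $[D]$ that is defined on at most $DuL$ labels agrees with some $h\in H$ on at most $vL$ labels.*

*Proof.* Put $J=\lceil\sqrt L\rceil$, $j_0=\lceil DuL/J\rceil$ and $t_0=\lfloor vL/J\rfloor$. Call a partial function *short* if it is defined on at most $j_0$ labels. There are at most $(D|\Sigma|+1)^{j_0}=N^{o(1)}$ short functions. Say that $h$ *serves* a short function if they agree on at most $t_0$ labels.

A uniform $h$ serves a given short function with probability at least
$$\Pr[\mathrm{Bin}(j_0,1/D)=t_0]\ \ge\ p_0:=\frac{\exp\big(-j_0\,\mathrm{KL}(t_0/j_0\,\|\,1/D)\big)}{j_0+1},$$
where $\mathrm{KL}$ is the binary relative entropy in nats. The method of conditional expectations finds, in polynomial time, a function that serves a $p_0$ fraction of any given list of short functions. Repeating this on the unserved ones yields a family $H_0$ of size $O(\log N)/p_0$ that serves them all.

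Order $\Sigma$. For every division of $\Sigma$ into $J$ possibly empty intervals, and every choice of one member of $H_0$ per interval, put into $H$ the function that follows the chosen member on each interval. Any domain of size at most $DuL$ can be divided so that each interval contains at most $j_0$ of its labels. Some $h\in H$ then has at most $Jt_0\le vL$ agreements.

We have $|H|\le(|\Sigma|+1)^J|H_0|^J$. Also $Jj_0=(Du+o(1))L$ and $t_0/j_0\to v/(Du)$. Hence
$$\frac{\ln|H|}L\ \le\ Du\,\mathrm{KL}\Big(\frac v{Du}\,\Big\|\,\frac1D\Big)+o(1)\ =\ -v\ln\frac uv+(Du-v)\ln\Big(1+\frac{u-v}{(D-1)u}\Big)+o(1).$$
The claim follows from $\ln(1+x)\le x$. $\square$

### 5.2. The Lower Bound

Let $\psi(s)=s-1-\ln s$.

**Theorem 5.2.** *Fix $0<\beta<1$ and put $\kappa=(1-\beta)/\ln2$. Fix $s\ge1$ with $\kappa\psi(s)\le\beta$, and let*
$$0<\tau<\tau^*:=\tfrac12\kappa s+2\big(\beta-\kappa\psi(s)\big).$$
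*Given an MDCS instance and an integer $k'$, it is NP-hard to distinguish between the following cases:*

- *$\mathrm{opt}\le k'$;*
- *every $\mathcal K$ with $|\mathcal K|\le\tau k'\ln n$ has $\mathrm{err}(\mathcal K)>n^{-\beta}$.*

*Proof.* Choose $\zeta>0$ with $\tau(1+3\zeta/\beta)<\tau^*$. Define the probability vector
$$\lambda_1=\frac{\kappa s}{2\tau^*},\qquad\lambda_2=\lambda_3=\frac{\beta-\kappa\psi(s)}{\tau^*}.$$
For $\eta>0$, put $u_1=2(\lambda_1+\eta)\tau^*$ and $u_2=(\lambda_2+\eta)\tau^*$. As $\eta\to0$ and $D\to\infty$,
$$I_D(u_1,\kappa)\to\kappa\psi(s)\qquad\text{and}\qquad I_D(u_2,0)\to\beta-\kappa\psi(s).$$
Fix $\eta<1/10$ and $D$ so that the sum of these two quantities is less than $\beta+\zeta$.

Apply Lemma 3.6 with $d=2D$, and write the slots as $(b,\sigma,j)\in\Sigma\times[D]\times\{0,1\}$. Put $L=(c_2/\zeta)\ln N$ and $\ell=\tau^*L$, so that $|\mathcal B|\le e^{\zeta L}$. Let $H_1$ and $H_2$ be the families of Lemma 5.1 for $(u_1,\kappa)$ and $(u_2,0)$. Then
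$$G:=|H_1||H_2|\le e^{(\beta+\zeta)L}.$$
Take $\Omega$ from Lemma 2.3 with $t=\lceil\kappa L\rceil$, so that $|\Omega|\le e^{(1-\beta+o(1))L}$.

*Construction.* The points are the tuples
$$(B,h_1,h_2,x,y)\in\mathcal B\times H_1\times H_2\times\Omega\times\{0,1\},$$
with class $y$. At this point, each label $b$ has an active index and two shares, determined by its type in $B$:

| Type of $b$ | Active index | Share 0 | Share 1 |
|---|---|---|---|
| 1 | $h_1(b)$ | $x_b$ | $x_b\oplus y$ |
| 2 | $h_2(b)$ | $y$ | $0$ |
| 3 | $h_2(b)$ | $1-y$ | $0$ |

The value of slot $(b,\sigma,j)$ is share $j$ if $\sigma$ is the active index, and 0 otherwise. As before, each selector defines the parity of the slots it holds. We add $\lceil\log|\mathcal B|\rceil$ features that identify the block, and set $k'=k+\lceil\log|\mathcal B|\rceil=(1+o(1))k$.

There are at most $e^{(1+3\zeta)L}$ points. Replicate all points equally often so that their number $n$ satisfies
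$$e^{(1+3\zeta/\beta)L}\le n\le2e^{(1+3\zeta/\beta)L}.$$
Replication does not change the error of any feature set. Apply Lemma 3.4 with $M=n$. The construction takes polynomial time. By the choice of $\zeta$, we have $\tau k'\ln n\le\ell k$.

*Completeness.* Suppose the formula is satisfiable. The parity of the $k$ features from Lemma 3.6(1) is the parity of the two shares of one label. This is either $y$ or $1-y$, and the block determines which. Together with the block identifier, these features determine $y$. Hence $\mathrm{opt}\le k'$.

*Soundness.* Suppose the formula is unsatisfiable. Fix a set $S$ of at most $\ell k$ selectors and a decoder that sees their features and the block. Let $B$ be good for $S$.

At most $2D(\lambda_1+\eta)\ell=Du_1L$ labels of type 1 have a held slot, and each has only one. The indices $\sigma$ of these slots form a partial function on $\Sigma$. Choose $h_1\in H_1$ that makes at most $\kappa L\le t$ of them active.

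For each of the types 2 and 3, at most $Du_2L$ labels have a held slot with $j=0$. Choose $h_2^{(1)}\in H_2$ that makes none of those of type 2 active. Choose $h_2^{(0)}\in H_2$ that makes none of those of type 3 active.

Consider the $2|\Omega|$ points $(B,h_1,h_2^{(y)},x,y)$, before replication. On them, every held slot is 0, except for a fixed set of at most $t$ slots of type 1 with distinct labels. As in the proof of Theorem 3.7, the decoder errs on at least $(1-2\eta)|\Omega|$ of these points. A block has $2G|\Omega|$ points, so the overall error is at least $(1-\eta)(1-2\eta)/(2G)\ge0.36/G$.

Since $n\ge|\mathcal B|G\ge NkG$, Lemma 3.4(2) shows that every $\mathcal K$ with $|\mathcal K|\le\ell k$ has
$$\mathrm{err}(\mathcal K)\ \ge\ \frac{0.36-2\ell/N}{G}\ \ge\ \tfrac14e^{-(\beta+\zeta)L}\ >\ e^{-(\beta+3\zeta)L}\ \ge\ n^{-\beta}.\qquad\square$$

### 5.3. Comparison of the Bounds

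Let $r(\beta)$ be the infimum of the constants $r$ such that some polynomial-time algorithm has ratio $r\ln n$ at error $n^{-\beta}$ for all large $n$.

**Corollary 5.3.** *Assume $\mathrm P\ne\mathrm{NP}$. Then $r(\beta)\ge\mu+(2-\mu)\beta$ for all $0<\beta<1$, and*
$$r(\beta)=\mu+\sqrt{\mu\beta}+O(\beta)\qquad\text{as }\beta\to0.$$

*Proof.* Note that $\kappa=2\mu(1-\beta)$. The first claim is Theorem 5.2 with $s=1$.

Next take $s=1+\sqrt{2\beta/\kappa}$. This is admissible because $\psi(s)\le(s-1)^2/2$, and it gives
$$r(\beta)\ge\tfrac12\kappa s=\mu(1-\beta)+\sqrt{\mu\beta(1-\beta)}.$$
In the other direction, (3) gives
$$r(\beta)\le\frac{\theta+\beta}{2(1-2^{-\theta})}=(\theta+\beta)\Big(\frac\mu\theta+\frac14+O(\theta)\Big).$$
Setting $\theta=2\sqrt{\mu\beta}$ completes the proof. $\square$

For $\beta\ge0.07$ we may take $s=4/3$, which gives $r(\beta)\ge2\beta+2(1-\beta)\log\frac43$. This exceeds 1 for $\beta\ge0.15$. Thus, even if $n^{0.85}$ mistakes are allowed, the problem is hard within a ratio larger than the $\ln n$ that exact MDCS inherits from Set Cover. Table 1 gives numerical values.

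*Table 1.* Bounds on $r(\beta)$ from Theorems 5.2 and 4.2, rounded outward.

| $\beta$ | $\to0$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| Lower bound | $\mu\approx0.721$ | 0.80 | 0.94 | 1.41 | 1.88 |
| Upper bound | $\mu\approx0.721$ | 0.81 | 1.03 | 1.50 | 1.90 |

## 6. Discussion

**Why the Threshold Does Not Depend on the Accuracy.** On the hard instances, a clause set below the threshold reveals almost nothing about the class. Slightly above the threshold, the dictionary can memorize almost all predictions. In the worst case, reaching 51% agreement therefore requires asymptotically the same ratio as reaching 99%.

**The Role of the Decoder.** The lower bounds cover clause voting, reweighted voting, dictionaries and nearest-neighbor rules, since all of them are functions of the pattern. The algorithm uses only the table of clause outputs. The threshold therefore also holds for Boolean feature selection in general.

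**Limitations.** We have not determined $r(\beta)$ exactly for fixed $0<\beta<1$, and Table 1 shows the remaining gap. Our results concern agreement on the given samples and make no claim about unseen inputs. The hard machines are constructed rather than trained, and we have not evaluated Algorithm 1 experimentally.

## 7. Conclusion

We have strengthened the NP-hardness of MDCS and determined how far it extends:

1. Even when $k$ clauses discriminate perfectly, it is NP-hard to find $(\frac12-\delta)k\log n$ clauses that achieve agreement $\frac12+\delta$.
2. A greedy algorithm achieves agreement $1-o(1)$ with $(\frac12+o(1))k\log n$ clauses, so the constant $\frac12$ is optimal.
3. At error $n^{-\beta}$, the same algorithm is optimal in its first two terms as $\beta\to0$.
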